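\documentclass[twoside,11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.93in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\xrightarrow{\P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
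\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Coupling Proof of Asymptotic Normality for Online V-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online V-learning, the treatment policy for a cohort is re-estimated from pooled data after every batch, which makes the patients dependent. \citet{GK2026} showed that the estimated value function still satisfies a functional central limit theorem over the policy class. Their proof uses weak convergence of empirical history distributions, a martingale central limit theorem, the Azuma--Hoeffding inequality and chaining. We give a shorter proof that needs none of these. Each patient is coupled with a twin who follows the oracle policy, and the twins are independent of one another. A second-moment identity shows that the two cohorts have the same score process to first order, and the classical central limit theorem completes the argument. The proof dispenses with continuity of the transition kernel, features and utility, and with differentiability of the penalty. It also strengthens oracle equivalence: the coupled online and oracle estimators differ by $o_{\P}(n^{-1/2})$, uniformly over policies. The same estimates give consistency of the variance estimator and almost-sure consistency for a fixed cohort.
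\end{abstract}

\section{Introduction}\label{sec:introduction}

A mobile health study makes many treatment decisions for each participant, and it is natural to improve the decision rule while the study is running. V-learning \citep{Luckett2020} estimates the value of each policy in a parametric class from an importance-weighted Bellman equation and selects the policy with the largest estimate. In the online version, this is done after every batch and the selected policy treats the same $n$ patients in the next batch. Each patient's treatment then depends on the past of all the others.

\citet{GK2026} developed the asymptotic theory of this procedure when the value functions are exactly linear in a given set of features. Their central result (their Theorem~4.3) is a functional central limit theorem for the value-function coefficients, from which inference for the learned policy follows. The proof works directly with the dependent data. Nested inductions over batches and decision times, using the Feller property and finite nets, identify the weak limit of the empirical distribution of histories. This limit determines the conditional variances required by a martingale central limit theorem. Exponential inequalities and chaining then supply equicontinuity in the policy. We know of no other proof.

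We prove the theorem by reducing it to the independent case. Give each patient a twin who is treated by the optimal policy after the first batch, and let the two share their treatments and transitions for as long as possible. If the policies estimated so far are consistent, few pairs separate. The differences between the scores of patients and twins are martingale differences, so their variances add, and their normalized sum is negligible however slowly the policies converge. We carry out this computation in an inner product that includes derivatives with respect to the policy parameter. By the fundamental theorem of calculus, the resulting bound is uniform over policies.

The proof of the main theorem (Theorem~\ref{thm:clt}) relies only on the multivariate central limit theorem for i.i.d.\ vectors, the theorems of Arzel\`a--Ascoli and Prokhorov, and the Slutsky and continuous mapping theorems. It covers the full statement of \citet{GK2026}, under weaker assumptions, and invokes none of their results. We do keep two of their ideas: the Bellman score is conditionally centered under every behavior policy, and consistency can be passed from one batch to the next. Their other limit theorems follow with little further work, and we include them.

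Section~\ref{sec:related-work} describes the origins of our tools, and Section~\ref{sec:online} sets out the model. Section~\ref{sec:fixed-batch} contains the coupling and the main theorem, Section~\ref{sec:fixed-n} treats a fixed cohort, and Section~\ref{sec:discussion} discusses the scope of the method. All proofs are in the appendix.

\section{Related Work}\label{sec:related-work}

\paragraph{Inference after Pooled Adaptive Sampling.}
\citet{ZJM2022} study general Z-estimators when an algorithm pools longitudinal data across individuals. They reweight by Radon--Nikodym derivatives and develop a weighted martingale central limit theorem, a Bernstein inequality and a functional limit theorem under bracketing conditions. In their setting, estimating the policy can change the limiting variance. \citet{GK2026} observed that this does not happen for correctly specified V-learning, which is why a direct comparison with independent data can succeed here.

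\paragraph{Coupling with a Nonadaptive Experiment.}
Comparing interacting particles with independent copies of their limit is the classical route to propagation of chaos \citep{Sznitman1991}, and the one-step coupling we use is the usual maximal coupling \citep{Lindvall1992}. For experiments in which each subject is treated once, \citet{LiOwen2023}, extending \citet{HHK2011}, show that an estimator from a batch adaptive design is equivalent to an oracle estimator from a counterfactual nonadaptive design. \citet{MaCandes2026} combine coupling with a Donsker argument for a learned labeling policy. \citet{Saco2026} uses orthogonality of martingale differences to replace estimated outcome regressions by the true ones without a rate condition. We apply these ideas to a cohort that is treated repeatedly, so that a single change of treatment can alter all later states.

\paragraph{Uniformity without Chaining.}
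Bounding the supremum of a parametrized martingale through Sobolev's inequality is a standard device in inference for stochastic processes; see \citet[Section~4]{Masuda2014} and \citet[Remark~2.2]{Yoshida2021}. We need only a crude form of the inequality, which we prove.

\section{Online V-Learning}\label{sec:online}

\subsection{Data and estimator}

The model and estimator are those of \citet{GK2026}. At time $t$, patient $i\le n$ is in state $S_t^i\in\cS\subset\R^p$, receives treatment $A_t^i\in\cA=\{a_1,\dots,a_K\}$, moves to $S_{t+1}^i$ according to the kernel $P_{A_t^i}(S_t^i,\cdot)$, and earns utility $u(S_{t+1}^i,A_t^i,S_t^i)$. For a policy $\pi$ and a discount factor $\gamma\in(0,1)$, let $V^\pi(s)$ be the expected total discounted utility of following $\pi$ from state $s$. The candidate policies are
\[
\pi_\beta(a_j;s)=\frac{\exp(s^\top\beta_j)}{\sum_{\ell=1}^K\exp(s^\top\beta_\ell)},\qquad \beta_K=0,
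\]
where $\beta=(\beta_1,\dots,\beta_{K-1})$ ranges over a compact set $\cB\subset\R^d$ and $d=p(K-1)$. The formula defines $\pi_\beta$ for all $\beta\in\R^d$. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\|f\|_\infty=\sup_{\beta\in\cB}\|f(\beta)\|$, and $\sigma_{\min}$ for the least singular value.

Batch $k$ consists of the times $T_{k-1}<t\le T_k$, where $T_0=0$, and $N_k=nT_k$. The behavior policy $\mu_{n,t}$ is a known policy $\pi^0$ during batch $1$, and is $\pi_{\hat\beta^{k-1}}$, defined below, during batch $k\ge2$. Given features $\Phi:\cS\to\R^q$, form the $q\times(q+1)$ matrices
\begin{align*}
D(s,a,s')&=\Phi(s)\bigl(u(s',a,s),\ \{\Phi(s)-\gamma\Phi(s')\}^\top\bigr),\\
Y_t^i(\beta)&=\frac{\pi_\beta(A_t^i;S_t^i)}{\mu_{n,t}(A_t^i;S_t^i)}\,D(S_t^i,A_t^i,S_{t+1}^i),\qquad
\hat L_k=(\hat b_k,\hat W_k)=\frac1{N_k}\sum_{t\le T_k}\sum_{i\le n}Y_t^i,
\end{align*}
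where $\hat b_k$ is the first column. Fix a symmetric positive definite matrix $\Omega$, a set $\Theta\subseteq\R^q$, a penalty $J$, deterministic numbers $\lambda_{n,k}\ge0$, and $\nu=\int\Phi\,dR$ for a reference distribution $R$. The estimators, with their dependence on $n$ suppressed, are
\begin{align}
\hat\theta_\beta^k&=\argmin_{\theta\in\Theta}\Bigl[\{\hat b_k(\beta)-\hat W_k(\beta)\theta\}^\top\Omega\{\hat b_k(\beta)-\hat W_k(\beta)\theta\}+\lambda_{n,k}J(\theta)\Bigr],\label{eq:estimator}\\
\hat V_k(\beta)&=\nu^\top\hat\theta_\beta^k,\qquad \hat\beta^k\in\argmax_{\beta\in\cB}\hat V_k(\beta).\nonumber
\end{align}
Ties are broken by any measurable rule, which may be randomized. If $\hat W_k$ is singular somewhere on $\cB$, fixed defaults $\hat\theta^k\equiv\bar\theta\in\Theta$ and $\hat\beta^k=\bar\beta\in\cB$ are used instead. Otherwise, under the assumptions below, the criterion in \eqref{eq:estimator} is jointly continuous and is strongly convex in $\theta$, uniformly in $\beta$. Its minimizer is then unique and continuous in $\beta$, so the maximum is attained.

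\subsection{Population target and assumptions}

Let $H_{i,t}=(S_1^i,A_1^i,\dots,A_{t-1}^i,S_t^i)$, and let $\cF_t$ be generated by $H_{1,t},\dots,H_{n,t}$ and $\mu_{n,1},\dots,\mu_{n,t}$.

\begin{assumption}[Sampling]\label{ass:sampling}
The integers $0<T_1<T_2<\cdots$ are deterministic. The initial states are i.i.d.\ with law $\eta_1^\circ$. Given $\cF_t$, the pairs $(A_t^i,S_{t+1}^i)$, $i\le n$, are independent with laws $\mu_{n,t}(a;S_t^i)P_a(S_t^i,ds')$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bounded}
The set $\cS$ is bounded and Borel, $\Phi$ and $u$ are bounded and measurable, and $\inf_{a,s}\pi^0(a;s)>0$.
\end{assumption}

\begin{assumption}[Linear value functions]\label{ass:linear}
The set $\Theta$ is closed and convex, and each $\beta\in\cB$ has a coefficient $\theta_\beta\in\operatorname{int}\Theta$ with $V^{\pi_\beta}=\Phi^\top\theta_\beta$ on $\cS$.
\end{assumption}

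\begin{assumption}[Unique optimum]\label{ass:unique}
The value $M(\beta)=\nu^\top\theta_\beta$ is maximized over $\cB$ at exactly one point $\beta^*$.
\end{assumption}

The \emph{oracle} uses $\mu_t^\circ=\pi^0$ for $t\le T_1$ and $\mu_t^\circ=\pi_{\beta^*}$ afterwards. Let $\eta_t^\circ$ be the law at time $t$ of the state of a patient treated in this way, and put
\[
m_s(\beta)=\sum_{a\in\cA}\pi_\beta(a;s)\int D(s,a,s')P_a(s,ds'),\qquad
L_k=(b_k,W_k)=\frac1{T_k}\sum_{t\le T_k}\int m_s\,d\eta_t^\circ(s).
\]

\begin{assumption}[Identifiability]\label{ass:identifiability}
For each $k$, $c_k:=\inf_{\beta\in\cB}\sigma_{\min}\{W_k(\beta)\}>0$.
\end{assumption}

\begin{assumption}[Penalty]\label{ass:penalty}
The function $J:\Theta\to[0,\infty)$ is convex and continuous, and $\sqrt{N_k}\,\lambda_{n,k}\to0$ as $n\to\infty$ for each $k$.
\end{assumption}

\begin{remark}
These conditions are implied by Assumptions~1--7 of \citet{GK2026}. Those also require bounded batch lengths, a compact state space, Feller kernels, continuity of $\Phi$, $u$ and $\pi^0$, and local differentiability of $J$. In their notation, $W_k(\beta)$, $\theta_\beta$ and $\hat\theta_\beta^k$ are $W_{\mathrm{cum},k}(\pi_\beta)$, $\theta_0^{\pi_\beta}$ and $\hat\theta_{\pi_\beta,n}^k$.
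\end{remark}

Put $v_\beta=(1,-\theta_\beta^\top)^\top$. Then $D(s,a,s')v_\beta=\Phi(s)\{u(s',a,s)+\gamma V^{\pi_\beta}(s')-V^{\pi_\beta}(s)\}$, so the Bellman equation gives
\begin{equation}\label{eq:bellman}
m_s(\beta)v_\beta=0,\qquad s\in\cS,\ \beta\in\cB.
\end{equation}
In particular $L_kv=0$, where products of functions of $\beta$ are taken pointwise. Hence $\theta=W_k^{-1}b_k$ and $M$ are continuous on $\cB$.

We use two deterministic lemmas. The first says that the penalty moves the estimator by at most a multiple of $\lambda_{n,k}$. It serves for both consistency and normality.

\begin{lemma}[Linearization]\label{lem:linear}
Under Assumptions~\ref{ass:sampling}--\ref{ass:penalty}, for each $c>0$ there are $\rho,C>0$, independent of $n$ and $k$, such that whenever $\inf_{\cB}\sigma_{\min}(\hat W_k)\ge c$ and $\|\hat L_kv\|_\infty\le\rho$,
\[
\|\hat\theta^k-\theta-\hat W_k^{-1}\hat L_kv\|_\infty\le C\lambda_{n,k}.
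\]
\end{lemma}

For the second, choose a compact interval $I$ of length at least one with $\cB\subset I^d$. For smooth matrix-valued functions on $\R^d$, define
\[
\|f\|_*^2=\sum_{|\alpha|\le d+1}\int_{I^d}\|\partial^\alpha f(\beta)\|^2\,d\beta,
\]
where the sum is over partial derivatives of order at most $d+1$. Unlike the supremum norm, $\|\cdot\|_*$ comes from an inner product.

\begin{lemma}[Sobolev's inequality]\label{lem:sobolev}
There is $C=C(I,d)$ such that, for smooth $f$, both $\|f\|_\infty$ and the Lipschitz constant of $f$ on $\cB$ are at most $C\|f\|_*$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:online}. Since $\cS$ and $I^d$ are bounded, the behavior probabilities are bounded away from zero and the functions $\beta\mapsto\pi_\beta(a;s)$ have bounded $\|\cdot\|_*$ norm. As $Y_t^i$ and $m_s$ depend on $\beta$ only through these functions,
\begin{equation}\label{eq:bounded}
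\|Y_t^i\|_*+\|m_s\|_*\le C\qquad\text{for all }n,t,i,s.
\end{equation}

\section{Asymptotics for a fixed number of batches}\label{sec:fixed-batch}

In this section Assumptions~\ref{ass:sampling}--\ref{ass:penalty} hold, $k$ is fixed and $n\to\infty$. Constants $C$ may depend on $k$ but not on $n$.

We generate the online experiment together with a twin for each patient, and mark the twin's quantities by $\circ$. Set $S_1^{\circ i}=S_1^i$, and enlarge $\cF_t$ to include the twins' histories $H_{i,t}^\circ$. Given $\cF_t$, the $n$ pairs move independently. The patient is treated according to $\mu_{n,t}$, which is computed from the patients' data alone, and the twin according to $\mu_t^\circ$. If both are in the same state $s$, we couple their treatments so that, for each $a$, both receive $a$ with probability $\min\{\mu_{n,t}(a;s),\mu_t^\circ(a;s)\}$. If their states and treatments agree, they receive the same next state. All other draws are independent. The patients then have the law of the online experiment, so no generality is lost, and the twins are i.i.d.\ oracle trajectories.

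Define $Y_t^{\circ i}$, $\hat L_k^\circ$ and $\hat\theta^{\circ k}$ from the twins' data, with $\mu_t^\circ$ in the weights. Put
\[
\eps_t^i=Y_t^i-m_{S_t^i},\qquad \X_n=\frac1{\sqrt{N_k}}\sum_{t\le T_k}\sum_{i\le n}\eps_t^i,
\]
and define $\eps_t^{\circ i}$ and $\X_n^\circ$ likewise. The behavior probability cancels when we average over the treatment, so $\eps_t^i$, $\eps_t^{\circ i}$ and all their $\beta$-derivatives have conditional mean zero given $\cF_t$. They are $\cF_{t+1}$-measurable, and the pairs $(\eps_t^i,\eps_t^{\circ i})$ are conditionally independent across $i$. All cross terms therefore vanish, and for every $T$,
\begin{equation}\label{eq:orthogonal}
\E\Bigl\|\sum_{t\le T}\sum_{i\le n}\xi_t^i\Bigr\|_*^2=\sum_{t\le T}\sum_{i\le n}\E\|\xi_t^i\|_*^2
\qquad\text{for }\xi=\eps,\ \eps^\circ\text{ or }\eps-\eps^\circ.
\end{equation}

\begin{lemma}[Coupling bound]\label{lem:coupling}
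Let $\delta_n=\sum_{j<k}\E\|\hat\beta^j-\beta^*\|$. For $i\le n$ and $t\le T_k$,
\begin{equation}\label{eq:pair}
\P(H_{i,T_k+1}\ne H_{i,T_k+1}^\circ)+\E\|Y_t^i-Y_t^{\circ i}\|_*+\E\|\eps_t^i-\eps_t^{\circ i}\|_*^2\le C\delta_n.
\end{equation}
Consequently,
\begin{equation}\label{eq:coupling}
\E\|\hat L_k-L_k\|_*\le C(\delta_n+n^{-1/2}),\qquad \E\|\X_n-\X_n^\circ\|_*^2\le C\delta_n.
\end{equation}
\end{lemma}

The results of this section are proved in Appendix~\ref{app:fixed-batch}. The first bound in \eqref{eq:coupling} gives consistency, and the second gives normality.

\subsection{Consistency}

Let $\mathbb Q_{n,t}$ be the empirical distribution of $H_{1,t},\dots,H_{n,t}$, let $Q_t$ be the law of $H_{1,t}^\circ$, and let $d_{\mathrm{BL}}$ be the bounded-Lipschitz distance. The following recovers Theorem~4.1 of \citet{GK2026}.

\begin{theorem}[Consistency]\label{thm:consistency}
For every fixed $k\ge1$:
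\begin{enumerate}[label=(\roman*)]
\item $\delta_n\to0$ and $\|\hat L_k-L_k\|_\infty\toP0$;
\item $\|\hat\theta^k-\theta\|_\infty\toP0$ and $\hat\beta^k\toP\beta^*$;
\item $d_{\mathrm{BL}}(\mathbb Q_{n,t},Q_t)\toP0$ for $t\le T_k+1$.
\end{enumerate}
\end{theorem}

The original argument is built on part (iii). Here that part is a by-product and is not used again.

\subsection{Asymptotic normality and oracle equivalence}

With $D=D(s,a,s')$, define
\begin{align*}
\Gamma_k(\beta,\beta')&=\frac1{T_k}\sum_{t\le T_k}\int\sum_{a\in\cA}\frac{\pi_\beta(a;s)\pi_{\beta'}(a;s)}{\mu_t^\circ(a;s)}\int(Dv_\beta)(Dv_{\beta'})^\top P_a(s,ds')\,d\eta_t^\circ(s),\\
\Sigma_k(\beta,\beta')&=W_k(\beta)^{-1}\Gamma_k(\beta,\beta')W_k(\beta')^{-\top}.
\end{align*}
We can now state the main theorem, which is Theorem~4.3 of \citet{GK2026} under our weaker assumptions.

\begin{theorem}[Functional asymptotic normality]\label{thm:clt}
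Under Assumptions~\ref{ass:sampling}--\ref{ass:penalty}, for every fixed $k\ge1$,
\[
\sqrt{N_k}(\hat\theta^k-\theta)\rightsquigarrow\mathbb Z_k\quad\text{in }\ell^\infty(\cB)^q,
\]
where $\mathbb Z_k$ is a tight, centered Gaussian process with continuous paths and covariance $\Sigma_k$. In particular, $\sqrt{N_k}(\hat V_k-M)\rightsquigarrow\nu^\top\mathbb Z_k$ in $\ell^\infty(\cB)$.
\end{theorem}

Corollary~4.4 of \citet{GK2026} states that the oracle estimator has the same limit law. The coupling shows that the estimators themselves are close.

\begin{corollary}[Oracle equivalence in probability]\label{cor:oracle}
Under the coupling, $\sqrt{N_k}\,\|\hat\theta^k-\hat\theta^{\circ k}\|_\infty\toP0$. Hence both conclusions of Theorem~\ref{thm:clt} hold for the oracle estimator.
\end{corollary}

\subsection{Inference for the learned policy}

The next two statements recover Theorem~4.5 and Proposition~4.6 of \citet{GK2026}. Let $\sigma_k^2=\nu^\top\Sigma_k(\beta^*,\beta^*)\nu$.

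\begin{theorem}[Value of the learned policy]\label{thm:value}
Both $\sqrt{N_k}\{\hat V_k(\hat\beta^k)-M(\hat\beta^k)\}$ and $\sqrt{N_k}\{\hat V_k(\hat\beta^k)-M(\beta^*)\}$ converge in distribution to $N(0,\sigma_k^2)$.
\end{theorem}

To estimate the variance, let $\hat v$ be $v$ with $\hat\theta^k$ in place of $\theta$, and put $\hat\psi_i=T_k^{-1/2}\sum_{t\le T_k}Y_t^i\hat v$. When $\hat W_k$ is nonsingular on $\cB$, define
\[
\hat\Gamma_k(\beta,\beta')=\frac1n\sum_{i\le n}\hat\psi_i(\beta)\hat\psi_i(\beta')^\top,\qquad
\hat\Sigma_k(\beta,\beta')=\hat W_k(\beta)^{-1}\hat\Gamma_k(\beta,\beta')\hat W_k(\beta')^{-\top}.
\]

\begin{proposition}[Variance estimation]\label{prop:variance}
Uniformly on $\cB\times\cB$, $\hat\Sigma_k\toP\Sigma_k$. Thus $\hat\sigma_k^2=\nu^\top\hat\Sigma_k(\hat\beta^k,\hat\beta^k)\nu\toP\sigma_k^2$. If $\sigma_k^2>0$, either statistic in Theorem~\ref{thm:value}, divided by $\hat\sigma_k$, is asymptotically standard normal.
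\end{proposition}

\section{Asymptotics for a fixed number of patients}\label{sec:fixed-n}

Identity \eqref{eq:orthogonal} and the two deterministic lemmas also cover the regime in which $n$ is fixed and $k\to\infty$. No coupling is needed. Let $\overline L_k=(\overline b_k,\overline W_k)=N_k^{-1}\sum_{t\le T_k}\sum_{i\le n}m_{S_t^i}$.

\begin{assumption}[Persistent identifiability]\label{ass:persistent}
Almost surely, $\liminf_{k\to\infty}\inf_{\cB}\sigma_{\min}(\overline W_k)>0$.
\end{assumption}

\begin{theorem}[Consistency for a fixed cohort]\label{thm:longrun}
Fix $n$, and suppose that Assumptions~\ref{ass:sampling}--\ref{ass:persistent} hold and $\lambda_{n,k}\to0$ as $k\to\infty$. Then, almost surely,
\[
\|\hat W_k-\overline W_k\|_\infty\to0,\qquad\|\hat\theta^k-\theta\|_\infty\to0,\qquad\hat\beta^k\to\beta^*.
\]
\end{theorem}

This recovers Theorem~5.2 of \citet{GK2026}; see Appendix~\ref{app:fixed-n} for the proof.

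\section{Discussion}\label{sec:discussion}

The coupling explains why adaptivity has no first-order effect. The expected number of patients who separate from their twins is $O(n\delta_n)$, and we have not shown this to be $o(\sqrt n)$. The scores of both members of a separated pair remain conditionally centered, however, so the total discrepancy is of order $\sqrt{n\delta_n}=o(\sqrt n)$. This is why we need neither a rate for $\hat\beta^k$ nor curvature of $M$, and why $\beta^*$ may lie on the boundary of $\cB$.

Like the original proof, ours depends on exact linear specification through \eqref{eq:bellman}. It also uses $d+1$ bounded derivatives of the policy in $\beta$. This costs nothing for the logistic class, but chaining would be the better tool for classes that are only Lipschitz, or for tracking the dependence of the constants on $d$.

\appendix

\section{Proofs for Section~\ref{sec:online}}\label{app:online}

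\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The set $\{\theta_\beta:\beta\in\cB\}$ is a compact subset of $\operatorname{int}\Theta$. Choose $r>0$ so that its closed $2r$-neighborhood lies in $\Theta$, let $J^*$ be the maximum of $J$ on that neighborhood, and take $\rho=cr$. Fix $\beta$. The unpenalized solution
\[
\tilde\theta=\hat W_k(\beta)^{-1}\hat b_k(\beta)=\theta_\beta+\hat W_k(\beta)^{-1}\hat L_k(\beta)v_\beta
\]
is within $r$ of $\theta_\beta$. Suppose that $h=\|\tilde\theta-\hat\theta_\beta^k\|>0$, and put $z=\tilde\theta+(r/h)(\tilde\theta-\hat\theta_\beta^k)$. Comparing the criterion \eqref{eq:estimator} at $\hat\theta_\beta^k$ and at $\tilde\theta$, and then using convexity of $J$ on the line through $\hat\theta_\beta^k,\tilde\theta,z$, we obtain
\[
\sigma_{\min}(\Omega)c^2h^2\le\lambda_{n,k}\{J(\tilde\theta)-J(\hat\theta_\beta^k)\}\le\lambda_{n,k}\frac hr\{J(z)-J(\tilde\theta)\}\le\lambda_{n,k}\frac{hJ^*}r.
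\]
Dividing by $h$ gives $h\le C\lambda_{n,k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sobolev}]
For a smooth function $g$ of one variable and $x,y\in I$, we have $\|g(x)\|\le\|g(y)\|+\int_I\|g'\|$. Averaging over $y$ gives $\|g(x)\|\le\int_I(\|g\|+\|g'\|)$. Applying this in each coordinate in turn, and then the Cauchy--Schwarz inequality,
\[
\sup_{I^d}\|f\|\le\sum_{\alpha\in\{0,1\}^d}\int_{I^d}\|\partial^\alpha f\|\le C\|f\|_*.
\]
The same argument bounds each first partial derivative of $f$ by $C\|f\|_*$. Since $I^d$ is convex, this bounds the Lipschitz constant.
\end{proof}

\section{Proofs for Section~\ref{sec:fixed-batch}}\label{app:fixed-batch}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Let $\Delta=\sum_{j<k}\|\hat\beta^j-\beta^*\|$, so that $\E\Delta=\delta_n$. The logistic probabilities are uniformly Lipschitz in $\beta$, so $\sup_{a,s}|\mu_{n,t}(a;s)-\mu_t^\circ(a;s)|\le C\Delta$ for $t\le T_k$. Let $E_i=\{H_{i,T_k+1}\ne H_{i,T_k+1}^\circ\}$. A pair can first differ only by receiving different treatments in a common state. Hence
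\[
\P(E_i)\le\sum_{t\le T_k}\E\sum_{a\in\cA}|\mu_{n,t}(a;S_t^i)-\mu_t^\circ(a;S_t^i)|\le C\delta_n.
\]
Off $E_i$, we have $\eps_t^i-\eps_t^{\circ i}=Y_t^i-Y_t^{\circ i}$, and the last two terms differ only in their denominators, which are bounded away from zero. On $E_i$ we use \eqref{eq:bounded}, which holds equally for the twins. Together these give
\[
\|Y_t^i-Y_t^{\circ i}\|_*+\|\eps_t^i-\eps_t^{\circ i}\|_*\le C(\Delta+\mathbf 1_{E_i}).
\]
The left side is bounded, so its square obeys a bound of the same form. Taking expectations proves \eqref{eq:pair}.

By the triangle inequality, $\E\|\hat L_k-\hat L_k^\circ\|_*\le C\delta_n$. Also $\hat L_k^\circ$ is an average of $n$ bounded i.i.d.\ terms with mean $L_k$, so $\E\|\hat L_k^\circ-L_k\|_*^2\le C/n$. This proves the first bound in \eqref{eq:coupling}. The second follows from \eqref{eq:pair} and \eqref{eq:orthogonal} with $\xi=\eps-\eps^\circ$.
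\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Suppose that $\hat\beta^j\toP\beta^*$ for all $j<k$, which is vacuous for $k=1$. Since $\cB$ is bounded, $\delta_n\to0$, and (i) follows from \eqref{eq:coupling} and Lemma~\ref{lem:sobolev}. Thus $\inf_\cB\sigma_{\min}(\hat W_k)\ge c_k/2$ with probability tending to one, and $\|\hat L_kv\|_\infty=\|(\hat L_k-L_k)v\|_\infty\toP0$. Lemma~\ref{lem:linear} gives $\|\hat\theta^k-\theta\|_\infty\toP0$. Since $\hat\beta^k$ maximizes $\hat V_k$,
\begin{equation}\label{eq:argmax}
0\le M(\beta^*)-M(\hat\beta^k)\le2\|\nu\|\,\|\hat\theta^k-\theta\|_\infty.
\end{equation}
The continuous function $M$ has a unique maximizer on the compact set $\cB$, so $\hat\beta^k\toP\beta^*$. By induction, (i) and (ii) hold for all $k$.

For (iii), the twins' empirical distribution satisfies $\E\,d_{\mathrm{BL}}(\mathbb Q_{n,t},\mathbb Q_{n,t}^\circ)\le2n^{-1}\sum_i\P(E_i)\to0$. The empirical distribution of an i.i.d.\ sample in a separable metric space converges to its law in $d_{\mathrm{BL}}$ \citep[Theorems~11.3.3 and~11.4.1]{Dudley2002}, so $d_{\mathrm{BL}}(\mathbb Q_{n,t}^\circ,Q_t)\toP0$.
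\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We have $\X_n^\circ=n^{-1/2}\sum_{i\le n}\zeta_i$, where the $\zeta_i=T_k^{-1/2}\sum_{t\le T_k}\eps_t^{\circ i}$ are bounded, centered and i.i.d., with a law that does not depend on $n$. By the classical central limit theorem, the finite-dimensional distributions of $\X_n^\circ$ have Gaussian limits. By \eqref{eq:bounded} and \eqref{eq:orthogonal}, $\E\|\X_n^\circ\|_*^2\le C$. Every $\|\cdot\|_*$-ball is relatively compact in the space $C(\cB)$ of continuous functions, by Lemma~\ref{lem:sobolev} and the Arzel\`a--Ascoli theorem, so Markov's inequality shows that $(\X_n^\circ)$ is tight there. By Prokhorov's theorem, a tight sequence in $C(\cB)$ whose finite-dimensional distributions converge is weakly convergent. Thus $\X_n^\circ\rightsquigarrow\X$, a centered Gaussian element of $C(\cB)$ with the covariance of $\zeta_1$.

By \eqref{eq:bellman}, $\sqrt{N_k}\hat L_kv=\X_nv$. By \eqref{eq:coupling} and Theorem~\ref{thm:consistency}(i), $\|\X_n-\X_n^\circ\|_\infty\toP0$ and $\|\hat W_k^{-1}-W_k^{-1}\|_\infty\toP0$. Lemma~\ref{lem:linear} applies with probability tending to one and gives, uniformly on $\cB$,
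\begin{equation}\label{eq:expansion}
\sqrt{N_k}(\hat\theta^k-\theta)=\hat W_k^{-1}\X_nv+O(\sqrt{N_k}\,\lambda_{n,k})=W_k^{-1}\X_n^\circ v+o_\P(1).
\end{equation}
The right side converges weakly to $\mathbb Z_k=W_k^{-1}\X v$ in $C(\cB)$, and hence in $\ell^\infty(\cB)^q$. Finally, $\eps_t^{\circ1}v=Y_t^{\circ1}v$ by \eqref{eq:bellman}, and these terms are uncorrelated across $t$. The covariance of $\X v$ is therefore
\[
\frac1{T_k}\sum_{t\le T_k}\E\bigl[\{Y_t^{\circ1}(\beta)v_\beta\}\{Y_t^{\circ1}(\beta')v_{\beta'}\}^\top\bigr]=\Gamma_k(\beta,\beta'),
\]
and that of $\mathbb Z_k$ is $\Sigma_k$. The statement for $\hat V_k-M=\nu^\top(\hat\theta^k-\theta)$ follows by continuous mapping.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
We have $\|\hat L_k^\circ-L_k\|_\infty\toP0$ from the proof of Lemma~\ref{lem:coupling}, and $\sqrt{N_k}\hat L_k^\circ v=\X_n^\circ v$. Lemma~\ref{lem:linear} is deterministic and applies equally to $\hat L_k^\circ$. It gives $\sqrt{N_k}(\hat\theta^{\circ k}-\theta)=W_k^{-1}\X_n^\circ v+o_\P(1)$ uniformly on $\cB$. Subtract this from \eqref{eq:expansion}.
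\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
This deduction follows \citet{GK2026}. Put $Z_n=\sqrt{N_k}(\hat V_k-M)$. Then $(Z_n,\hat\beta^k)\rightsquigarrow(\nu^\top\mathbb Z_k,\beta^*)$ in $C(\cB)\times\cB$. The evaluation map is continuous on this space, so $Z_n(\hat\beta^k)\rightsquigarrow N(0,\sigma_k^2)$ and $Z_n(\hat\beta^k)-Z_n(\beta^*)\toP0$. Since $\hat V_k(\hat\beta^k)\ge\hat V_k(\beta^*)$,
\[
0\le\sqrt{N_k}\{M(\beta^*)-M(\hat\beta^k)\}\le Z_n(\hat\beta^k)-Z_n(\beta^*).
\]
The two statistics thus differ by $o_\P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $\psi_i=\zeta_iv=T_k^{-1/2}\sum_{t\le T_k}Y_t^{\circ i}v$ and $\tilde\Gamma(\beta,\beta')=n^{-1}\sum_i\psi_i(\beta)\psi_i(\beta')^\top$. On the event $\|\hat\theta^k-\theta\|_\infty\le1$, the $\hat\psi_i$ and $\psi_i$ are uniformly bounded, so
\[
\sup_{\cB\times\cB}\|\hat\Gamma_k-\tilde\Gamma\|\le\frac Cn\sum_{i\le n}\|\hat\psi_i-\psi_i\|_\infty\le C\|\hat\theta^k-\theta\|_\infty+\frac Cn\sum_{t\le T_k}\sum_{i\le n}\|Y_t^i-Y_t^{\circ i}\|_*.
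\]
This is $o_\P(1)$ by \eqref{eq:pair} and Theorem~\ref{thm:consistency}. Averages of i.i.d.\ uniformly bounded continuous random functions on a compact Euclidean set converge uniformly to their mean \citep[Theorem~2]{Jennrich1969}, so $\tilde\Gamma\toP\Gamma_k$ uniformly. Together with $\|\hat W_k^{-1}-W_k^{-1}\|_\infty\toP0$, this proves the first claim. The others follow from continuity of $\Sigma_k$, consistency of $\hat\beta^k$ and Slutsky's theorem.
\end{proof}

\section{Proof for Section~\ref{sec:fixed-n}}\label{app:fixed-n}

\begin{proof}[Proof of Theorem~\ref{thm:longrun}]
We use Rajchman's classical argument along the squares. Let $\Xi_T=\sum_{t\le T}\sum_{i\le n}\eps_t^i$. By \eqref{eq:bounded} and \eqref{eq:orthogonal}, $\E\|\Xi_T\|_*^2\le CnT$, with $C$ independent of $T$. Hence $\sum_\ell\E\|\Xi_{\ell^2}/\ell^2\|_*^2<\infty$, and $\|\Xi_{\ell^2}\|_*/\ell^2\to0$ almost surely. For $\ell^2\le T<(\ell+1)^2$ we have $\|\Xi_T-\Xi_{\ell^2}\|_*\le Cn\ell$, so $\|\Xi_T\|_*/T\to0$ almost surely. Since $\hat L_k-\overline L_k=\Xi_{T_k}/N_k$, Lemma~\ref{lem:sobolev} gives $\|\hat L_k-\overline L_k\|_\infty\to0$ almost surely.

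Fix a sample path on which this convergence and the condition of Assumption~\ref{ass:persistent} hold. Then $\inf_\cB\sigma_{\min}(\hat W_k)$ eventually exceeds some $c>0$. By \eqref{eq:bellman}, $\hat L_kv=(\hat L_k-\overline L_k)v\to0$ uniformly. Lemma~\ref{lem:linear} gives $\|\hat\theta^k-\theta\|_\infty\to0$, and \eqref{eq:argmax} gives $\hat\beta^k\to\beta^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dudley(2002)]{Dudley2002}
R.~M. Dudley.
\newblock \emph{Real Analysis and Probability}.
\newblock Cambridge University Press, 2002.

\bibitem[Ganesaraman and Kosorok(2026)]{GK2026}
A.~Ganesaraman and M.~R. Kosorok.
\newblock Online V-learning with adaptive longitudinal data.
\newblock arXiv:2611.32947, 2026.

\bibitem[Hahn et~al.(2011)]{HHK2011}
J.~Hahn, K.~Hirano, and D.~Karlan.
\newblock Adaptive experimental design using the propensity score.
\newblock \emph{Journal of Business and Economic Statistics}, 29(1):96--108, 2011.

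\bibitem[Jennrich(1969)]{Jennrich1969}
R.~I. Jennrich.
\newblock Asymptotic properties of non-linear least squares estimators.
\newblock \emph{Annals of Mathematical Statistics}, 40(2):633--643, 1969.

\bibitem[Li and Owen(2023)]{LiOwen2023}
H.~H. Li and A.~B. Owen.
\newblock Double machine learning and design in batch adaptive experiments.
\newblock arXiv:2309.15297, 2023.

\bibitem[Lindvall(1992)]{Lindvall1992}
T.~Lindvall.
\newblock \emph{Lectures on the Coupling Method}.
\newblock Wiley, 1992.

\bibitem[Luckett et~al.(2020)]{Luckett2020}
D.~J. Luckett, E.~B. Laber, A.~R. Kahkoska, D.~M. Maahs, E.~Mayer-Davis, and M.~R. Kosorok.
\newblock Estimating dynamic treatment regimes in mobile health using V-learning.
\newblock \emph{Journal of the American Statistical Association}, 115(530):692--706, 2020.

\bibitem[Ma and Cand\`es(2026)]{MaCandes2026}
V.~L. Ma and E.~J. Cand\`es.
\newblock Optimized labeling resource allocation for prediction-assisted inference via OPAL.
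\newblock arXiv:2606.03211, 2026.

\bibitem[Masuda(2014)]{Masuda2014}
H.~Masuda.
\newblock Parametric estimation of L\'evy processes.
\newblock arXiv:1409.0292, 2014.

\bibitem[Saco(2026)]{Saco2026}
G.~Saco.
\newblock Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities.
\newblock arXiv:2602.15559, 2026.

\bibitem[Sznitman(1991)]{Sznitman1991}
A.-S. Sznitman.
\newblock Topics in propagation of chaos.
\newblock In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464, pages 165--251. Springer, 1991.

\bibitem[Yoshida(2021)]{Yoshida2021}
N.~Yoshida.
\newblock Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field.
\newblock arXiv:2102.12460, 2021.

\bibitem[Zhang et~al.(2022)]{ZJM2022}
K.~W. Zhang, L.~Janson, and S.~A. Murphy.
\newblock Statistical inference after adaptive sampling for longitudinal data.
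\newblock arXiv:2202.07098, 2022.

\end{thebibliography}

\end{document}
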